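# Submodular Reinforcement Learning: A Short Proof of Inapproximability

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular reinforcement learning (SubRL), a trajectory is scored by a set function with diminishing returns. Prajapat, Mutný, Zeilinger and Krause showed that this problem has no efficient $O(\log^{1-\gamma}\mathrm{OPT})$-approximation, even with deterministic dynamics, unless NP has zero-error quasi-polynomial algorithms. Their proof inherits its gap from the hardness of group Steiner tree, which rests on parallel repetition and an analysis of arbitrary subtrees of a recursive instance. We give a direct reduction from gap 3SAT. The chance that a trajectory collects a given unit of reward is the survival probability of a branching process, and soundness reduces to the inequality $p_{d+1}\le p_d-cp_d^2$. The only outside results used are the basic PCP theorem and Hoeffding's inequality.

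## 1 Introduction

An agent in a finite Markov decision process (MDP) with additive rewards can plan optimally by dynamic programming. In tasks such as coverage and information gathering, however, a visit is worth less once similar places have been seen. Prajapat et al. (2024) model such tasks by monotone submodular rewards. Their main theorem says that planning then becomes hard to approximate within a nearly logarithmic factor.

The known proof is a chain of reductions. It passes from SubRL to submodular orienteering, then by repeated partial covering to group Steiner tree (Chekuri & Pál, 2005). There it invokes the $\log^{2-\gamma}$ lower bound of Halperin & Krauthgamer (2003), which carries the difficulty and itself builds on the PCP theorem and parallel repetition (Raz, 1998). This paper replaces everything in the chain after the PCP theorem.

**First,** we turn a formula into an MDP whose dynamics force exactly one choice for each variable and each clause, and nest this construction inside itself (Section 4). **Second,** we show by a two-case calculation that $d$ levels of nesting turn any constant gap into a gap of order $d$. This proves the theorem in full, with explicitly listed coverage rewards (Section 3 and Appendix A). **Lastly,** we record two by-products: a $\log/\log\log$ lower bound that does not need the projection games conjecture, and a deterministic form of the reduction (Section 5).

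## 2 Submodular MDPs: Preliminaries and Problem Statement

**Coverage rewards.** A set function $F$ on a finite set $V$ is *monotone submodular* if the gain $F(S\cup\{v\})-F(S)$ is nonnegative and does not increase as $S$ grows. Given *targets* $R_1,\dots,R_K\subseteq V$, the *coverage reward* is
$$F(S)=\big|\{j: S\cap R_j\neq\emptyset\}\big|. \tag{1}$$
It is monotone submodular, because the gain of $v$ counts the targets that contain $v$ and miss $S$.

**Deterministic submodular MDPs.** A submodular MDP (SMDP) is a finite-horizon MDP whose reward is a monotone submodular function of the visited (time, state) pairs. Our rewards ignore the time index, which preserves both properties.

Our dynamics come from layered directed graphs with one source, in layer $0$, and one sink, in layer $H$. The states are the vertices, the initial state is the source, and the horizon is $H$. An action selects an outgoing arc. Surplus actions select the first arc, and the sink is absorbing. The trajectories are thus exactly the source–sink paths, which we call *paths* and identify with their vertex sets.

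**Policies.** A policy $\pi$ has value $J(\pi)=\mathbb E_{\tau\sim\pi}F(\tau)$. Every path is realized by a deterministic Markovian policy, so the optimal value is $\mathrm{OPT}=\max_\tau F(\tau)$.

For their lower bound, Prajapat et al. consider deterministic Markovian policies. We need only that $J(\pi)$ can be computed efficiently. For a deterministic policy, Markovian or not, one rollout suffices. For a stochastic Markovian policy and reward (1), a backward pass through the layers gives the probability of meeting each target.

**Problem statement.** An *$\alpha$-approximation* is an algorithm that always returns such a policy with $J(\pi)\ge \mathrm{OPT}/\alpha$. The class $\mathrm{ZTIME}(t)$ consists of the languages decidable without error in expected time $t$. Logarithms are binary.

## 3 Submodular RL: The Lower Bound

We prove the following form of Theorem 1 of Prajapat et al. (2024).

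**Theorem 1.** *Fix $\gamma,C>0$. Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}(n)})$, deterministic SMDPs have no $(C\log^{1-\gamma}\mathrm{OPT})$-approximation running in polynomial, or even quasi-polynomial, time. This holds with a fixed initial state, seven actions and an explicitly listed coverage reward.*

Here OPT counts targets, so the bound owes nothing to the scaling of the reward. The proof is in Appendix A. It starts from the PCP theorem in its basic form.

**PCP theorem** (Arora & Safra, 1998; Arora et al., 1998). *There are a rational constant $\delta\in(0,1)$ and a polynomial-time map from CNF formulas $\psi$ to CNF formulas $\varphi$ with three literals per clause, with the following properties. If $\psi$ is satisfiable, so is $\varphi$. Otherwise $\varphi$ is $\delta$-unsatisfiable: every assignment falsifies at least a $\delta$ fraction of its clauses.*

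Any positive $\delta$ will do, and we need no regularity of $\varphi$. The passage from this constant gap to a growing one is the subject of the next section.

## 4 General Construction: Nested Choices and Random Targets

**Options and claims.** Let $\varphi$ have $m$ clauses, and hence $3m$ *occurrences* of literals. Call its variables and clauses *items*, and number them $1,\dots,k$. Each item has a list of *options*.

- A variable has two options, its truth values. Each option *claims*, for every occurrence of the variable, the resulting truth value of that literal.
- A clause has seven options, the nonzero vectors in $\{0,1\}^3$. Each option *claims* these truth values for the three occurrences in the clause.

If one option is chosen per item, every occurrence receives two claims, one from its variable and one from its clause. It is *disputed* if they differ. A satisfying assignment gives choices with no dispute. On the other hand, any clause falsified by the chosen variable values contains a disputed occurrence.

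**The graph.** Let $G_0$ be a single vertex, serving as source and sink. To build $G_{d+1}$, take new vertices $u_0,\dots,u_k$, with source $u_0$ and sink $u_k$. For each item $i$ and each of its options $a$, insert a fresh copy $G^{i,a}$ of $G_d$, entered at its source and left at its sink:
$$u_{i-1}\longrightarrow G^{i,a}\longrightarrow u_i .$$
A path in $G_{d+1}$ therefore consists of exactly one option per item, together with a path in each chosen copy. By induction, $G_d$ is layered, has out-degree at most seven, and has between $2^d$ and $(9k)^d$ vertices.

**The random target.** The target of $G_0$ is its only vertex. A random target of $G_{d+1}$ is drawn in three steps.

1. Pick an occurrence $e$ and a bit $b$, uniformly and independently.
2. *Activate* the copies belonging to the options of $e$'s variable that claim $b$ for $e$, and those belonging to the options of $e$'s clause that claim $1-b$ for $e$.
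3. Draw an independent random target in every active copy, and take their union.

Fix a path and an occurrence $e$. Let $x$ and $y$ be the claims for $e$ made by the path's variable option and clause option. The first option's copy is active when $b=x$, and the second option's copy is active when $b=1-y$. No other copy on the path is active. This gives the observation on which the proof rests:

> $(\ast)$ If $e$ is undisputed, the path traverses exactly one active copy. If $e$ is disputed, it traverses two or none, each with probability $1/2$.

The expected number of active copies on the path is always one. Disputes only add variance, and variance is costly because a target met twice pays once.

**Lemma 1.** *If $\varphi$ is satisfiable, some path in $G_d$ meets every possible target. If $\varphi$ is $\delta$-unsatisfiable, each path in $G_d$ meets the random target with probability at most $1/(1+\delta d/6)$.*

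**The reward.** For $d\ge1$, let $N$ be the number of vertices of $G_d$, and put $K=d^2N$. Draw $K$ independent targets and give $G_d$ the coverage reward (1). This SMDP can be written down in expected time polynomial in $K$.

**Lemma 2.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}=K$ for every outcome of the draws. If $\varphi$ is $\delta$-unsatisfiable, then $\mathrm{OPT}\le 7K/(\delta d)$ with probability at least $1/2$.*

The gap is $\delta d/7$, while $\log K=O(d\log k)$. Theorem 1 follows by taking $d$ to be a large power of the logarithm of the input length.

## 5 Further Bounds from the Same Construction

The results of this section are not needed for Theorem 1. Their proofs are in Appendix B.

**Deeper nesting.** A stronger hypothesis permits polynomial depth and gives a sharper factor.

**Proposition 1.** *Unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{ZTIME}(2^{n^\varepsilon})$, the SMDPs of Theorem 1 have no quasi-polynomial-time $o(\log\mathrm{OPT}/\log\log\mathrm{OPT})$-approximation. The same holds with the number of states in place of* OPT.

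**Deterministic reduction.** For general submodular rewards, we can round the probability of meeting the target instead of sampling.

**Proposition 2.** *Fix $\gamma,C>0$, and consider deterministic SMDPs whose nonnegative integer reward is given by a Boolean circuit. If a quasi-polynomial-time deterministic algorithm always returns a deterministic policy within a factor $C\log^{1-\gamma}\mathrm{OPT}$ of optimal, then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}(n)})$.*

## 6 Related Work

**Submodular planning.** Planning with submodular objectives was studied by Wang et al. (2020) and Prajapat et al. (2024). For submodular orienteering, Chekuri & Pál (2005) gave a logarithmic approximation in quasi-polynomial time, together with the lower bound that Prajapat et al. adapt. Rohwedder & Zenklusen (2026) obtain guarantees for stochastic dynamics. Belgi & Nutov (2026a) achieve a logarithmic ratio for orienteering in polynomial time.

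The recent lower bound of Chekuri et al. (2026, Theorem 28) also goes through group Steiner tree, using Grandoni et al. (2019). It gives the factor of Proposition 1 for orienteering, under the same hypothesis together with the projection games conjecture.

**Group Steiner tree.** The closest earlier proof is that of Halperin & Krauthgamer (2003), which builds on the integrality gap of Halperin et al. (2007). Three ideas used here come from those papers: composing a constraint system with itself, generating groups by a recursive random process, and taking a union bound over solutions.

Their solutions are subtrees, which may buy several labels in one place and none in another. Their analysis must handle every such allocation, and it starts from label cover with very small soundness. Our series–parallel graph rules these allocations out. Each path specifies an assignment outright, so $(\ast)$ holds exactly and a constant initial gap suffices. Our argument does not recover their $\log^{2-\gamma}$ bound for group Steiner tree, which SubRL does not require.

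**Covering gadgets and branching processes.** Testing a clause against a variable, and letting consistent answers cover complementary sets, are standard devices from the hardness of set cover (Lund & Yannakakis, 1994; Feige, 1998). The bit $b$ is the smallest such gadget. The recurrence behind Lemma 1 is the one in Kolmogorov's estimate for the survival of a critical branching process (see Athreya & Ney, 1972).

**Directed Steiner tree.** Hajiaghayi & Yun (2026) and Belgi & Nutov (2026b) prove much larger gaps for directed Steiner tree, the latter also starting from two options per variable and seven per clause. Their basic reductions avoid the PCP theorem. They use different complexity hypotheses, however, and concern branching solutions rather than single trajectories.

## 7 Conclusion

The nearly logarithmic inapproximability of SubRL follows from constant-gap 3SAT by one recursive construction. Along a consistent path, the target survives every level. For a formula far from satisfiable, it undergoes critical branching along every path and survives $d$ levels with probability $O(1/d)$. The proof needs no parallel repetition, Steiner problem or repeated covering.

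# Appendix

## A Proof of the Lower Bound

Besides the PCP theorem, we use one standard fact.

**Hoeffding's inequality** (Hoeffding, 1963). *If $X$ is a sum of $K$ independent $\{0,1\}$-valued random variables and $t>0$, then $\Pr[X\ge\mathbb EX+t]\le e^{-2t^2/K}$.*

We first deduce the theorem from Lemma 2, and then prove the two lemmas.

**Proof of Theorem 1.** We may assume $\gamma<1$. Suppose the approximation algorithm exists, and fix an integer $q\ge1/\gamma$. Given a CNF formula $\psi$ of length at most $n$, compute $\varphi$ and build the SMDP of Section 4 with $d=\lceil\log n\rceil^q$.

Since $k\le n^{O(1)}$, we have $\log K=O(d\log n)$, so the instance has quasi-polynomial size. Since $d^\gamma\ge\log n$, for all large $n$ we have
$$C\log^{1-\gamma}K=O\big(d^{1-\gamma}\log^{1-\gamma}n\big)=O\big(d/\log^{\gamma}n\big)<\delta d/7. \tag{2}$$
Run the algorithm, and accept if its policy has $J(\pi)>7K/(\delta d)$. By Lemma 2 and (2), this test always accepts a satisfiable $\psi$. It rejects an unsatisfiable $\psi$ with probability at least $1/2$.

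The usual self-reduction removes the error. Repeat the test $n$ times and reject if any run rejects. A rejection is then always correct, and an unsatisfiable formula is accepted with probability at most $2^{-n}$. If $\psi$ is rejected, answer "unsatisfiable". Otherwise fix its variables in turn, choosing $0$ if the resulting formula is accepted and $1$ if not. Answer "satisfiable" if the final assignment satisfies $\psi$, and start again if it does not.

Every answer is correct. A restart requires one of at most $n+1$ repeated tests to err, which has probability at most $(n+1)2^{-n}\le1/2$. Hence SAT, and with it all of NP, lies in $\mathrm{ZTIME}(n^{\mathrm{polylog}(n)})$. $\square$

**Proof of Lemma 1.** Suppose $\varphi$ is satisfiable. Fix options with no dispute, and use them in every copy at every level. By $(\ast)$, the resulting path in $G_{d+1}$ always traverses an active copy of $G_d$. By induction on $d$, it meets the target drawn there.

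Now suppose $\varphi$ is $\delta$-unsatisfiable. Let $p_d$ be the maximum, over paths in $G_d$, of the probability of meeting the random target. Then $p_0=1$. Fix a path in $G_{d+1}$. Its variable options falsify at least $\delta m$ clauses, so the random occurrence $e$ is disputed with probability at least $\delta/3$. Condition on $e$ and apply $(\ast)$.

- If $e$ is undisputed, the path meets the target with probability at most $p_d$.
- If $e$ is disputed, the path traverses two active copies with probability $1/2$, and none otherwise. The targets in the two copies are independent, so the path meets the target with probability at most $\tfrac12\big(1-(1-p_d)^2\big)=p_d-\tfrac12p_d^2$.

With $c=\delta/6$, averaging over $e$ gives
$$p_{d+1}\le p_d-cp_d^2\le\frac{p_d}{1+cp_d}.$$
The last expression is increasing in $p_d$, and equals $1/(1+c(d+1))$ at $p_d=1/(1+cd)$. By induction, $p_d\le1/(1+cd)$. $\square$

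**Proof of Lemma 2.** If $\varphi$ is satisfiable, the path from Lemma 1 meets all $K$ targets.

If $\varphi$ is $\delta$-unsatisfiable, fix a path $\tau$. By Lemma 1, $F(\tau)$ is a sum of $K$ independent indicators with $\mathbb E F(\tau)\le 6K/(\delta d)$. Hoeffding's inequality with $t=K/d$ gives
$$\Pr\big[F(\tau)>7K/(\delta d)\big]\le e^{-2K/d^2}=e^{-2N}.$$
There are at most $2^N$ paths, and $2^Ne^{-2N}<1/2$. $\square$

## B Proofs of the Propositions

**Proof of Proposition 1.** Fix a rational $\varepsilon>0$, and repeat the proof of Theorem 1 with $d=\lceil n^\varepsilon\rceil$. For $X\in\{N,K\}$ we have $d\le\log X=O(d\log n)$. Thus $\log X/\log\log X=O(d/\varepsilon)$. The assumed ratio is therefore $o(d)$ on satisfiable instances, which replaces (2).

The resulting algorithm for SAT has expected running time $2^{(d\log n)^{O(1)}}=2^{n^{O(\varepsilon)}}$, where the constant multiplying $\varepsilon$ depends only on the approximation algorithm. Since $\varepsilon$ is arbitrary and every NP language reduces to SAT in polynomial time, the claim follows. $\square$

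**Proof of Proposition 2.** Let $f_d(S)$ be the probability that the vertex set $S$ meets the random target of $G_d$. As an average of coverage functions, $f_d$ is monotone submodular. It satisfies
$$f_{d+1}(S)=\mathbb E_{e,b}\Big[1-\prod_{G^{i,a}\text{ active}}\big(1-f_d(S\cap G^{i,a})\big)\Big].$$
There are at most $N$ nested copies in $G_d$, and each makes at most one uniform choice among $6m$ pairs $(e,b)$. All the probabilities in this recursion are therefore multiples of $(6m)^{-N}$. Hence $f_d$ can be evaluated exactly in time polynomial in $N$.

Now put $K=dN^2$ and
$$F(S)=\lfloor Kf_d(S)\rfloor+|S|\,(2N-|S|).$$
Both terms are monotone, nonnegative and integer-valued, and a circuit for $F$ can be built in time polynomial in $K$. For distinct $u,v\notin S$, consider
$$F(S\cup\{u\})+F(S\cup\{v\})-F(S)-F(S\cup\{u,v\}).$$
The function $Kf_d$ contributes a nonnegative amount, rounding loses less than $2$, and the second term of $F$ contributes exactly $2$. So $F$ is submodular.

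The second term is at most $N^2=K/d$. By Lemma 1, $K\le\mathrm{OPT}\le2K$ if $\varphi$ is satisfiable, and $\mathrm{OPT}\le7K/(\delta d)$ if $\varphi$ is $\delta$-unsatisfiable. Choose $d$ as in the proof of Theorem 1. Estimate (2) also holds with $2K$ in place of $K$. One run of the algorithm and one rollout therefore decide $\psi$ in deterministic quasi-polynomial time. $\square$
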